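\documentclass[12pt]{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amssymb,amsthm,amsmath}
\usepackage{braket}
\usepackage[unicode]{hyperref}

\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Iden}{\mathrm{I}}
\newcommand{\di}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\de}{\mathrm{e}}
\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\abs}[1]{\left| #1 \right|}
\newcommand{\Mlb}{M_{\mathrm{lb}}}
\newcommand{\Mub}{M_{\mathrm{ub}}}

\title{A short proof of the robustness bound and the switching rule
for optimal quantum annealing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Coherent control errors multiply the Hamiltonian of a quantum annealer by an
unknown time-dependent factor. Funcke and Berberich bounded their effect by the
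time integral of the norm of the Hamiltonian, and they described the protocols
that are optimal once this integral is added to the cost. In this paper, we
derive both results from a single use of the product rule, for closed
finite-dimensional systems with bounded measurable inputs and errors. We
differentiate the final state with respect to the time at which one Hamiltonian
is exchanged for another. Integrating this derivative gives the robustness
bound, which is the classical Duhamel argument. Evaluating it at one point gives
the optimality condition at almost every time, so that Pontryagin's maximum
principle need not be invoked. Finally, we show that the sufficient condition
for a pure annealing solution also holds, almost everywhere, when the
regularization weight equals its positive threshold.
\end{abstract}

\section{Introduction}

Quantum annealing (QA,~\cite{kadowaki}) and the quantum approximate optimization
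algorithm (QAOA,~\cite{farhi}) search for a low-energy state of a problem
Hamiltonian with the help of a second, mixing Hamiltonian. The former blends the
two, whereas the latter alternates between them. Optimal control theory has been
used to decide which is better. Bang-bang protocols were advocated
in~\cite{yang}, and it was then found that optimal protocols can also contain
singular sections~\cite{brady,venuti}.

These works do not account for miscalibrated controls. Extending a result for
quantum circuits~\cite{berberich}, Funcke and Berberich~\cite{funcke} showed
that the integrated norm of the Hamiltonian is a Lipschitz bound for the final
state with respect to multiplicative errors. They added this quantity to the
cost and found that the singular region of the switching function widens from a
point to an interval. Their proof has two separate parts. The Lipschitz bound is
obtained from a Gateaux derivative, a sensitivity equation and a mean value
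theorem in a function space. The switching rule is obtained from Pontryagin's
maximum principle~\cite{pontryagin} and subdifferential calculus.

Shorter arguments are available for the first part. It follows from Duhamel's
formula, see, e.g.,~\cite[equation~(2.7)]{burgarth}, or from the differential
inequality in~\cite[Appendix~A]{kobayashi}. The shortest route to both results
that we know from the literature combines one of these with the maximum
principle. For a free final state, the latter is usually proved by inserting a
short constant pulse, called a needle variation, and linearizing the
dynamics~\cite{pontryagin}. Closest to our approach are the exact increment
formulas of~\cite{pogodaev,chertovskih}, where two controls are joined at a
variable time and the cost is differentiated with respect to that time. For the
nonlinear systems treated in~\cite{chertovskih}, this requires differentiability
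of the flow and remainder estimates.

In this paper, we observe that the second part of the proof is already contained
in the integrand of Duhamel's formula. For unitary dynamics, the final state of
two joined protocols is an explicit product, and the product rule gives its
derivative. The resulting proof of both parts needs no maximum principle, no
variational equation, no Gr\"onwall inequality and no remainder estimate.
Duhamel's formula, needle variations and the joining of controls are all due to
earlier authors. In particular, our proof of the Lipschitz bound, taken alone, is
Duhamel's argument and is no shorter than it. The simplification is that the
same line also yields the optimal solution. In addition, we supply a missing
step: the condition for pure annealing is stated in~\cite{funcke} with a
non-strict inequality, but the argument given there does not exclude bang
sections in the case of equality.

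The paper is organized as follows. Section~\ref{sec:setup} contains the setup
and the derivative formula. We integrate this formula in
Section~\ref{sec:robust} to obtain the Lipschitz bound, and we evaluate it in
Section~\ref{sec:optimal} to obtain the optimal solution.
Section~\ref{sec:conclusion} concludes the paper. The appendix covers technical
assumptions, the case of equality, and the global phase.

\section{Quantum annealing and the exchange of Hamiltonians}\label{sec:setup}

Let the mixer $B$ and the problem Hamiltonian $C$ be Hermitian matrices of the
same size, and write
\begin{equation}
  H(u) = uB + (1-u)C = C + uF, \qquad F = B - C.
\end{equation}
A \emph{protocol} is a measurable function $u:[0,T]\to[0,1]$. It drives the state
according to
\begin{equation}\label{eq:schroedinger}
  \ket{\dot x(\tau)} = -\di H(u(\tau))\ket{x(\tau)}, \qquad
  \ket{x(0)} = \ket{x^0}.
\end{equation}
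In QA, $\ket{x^0}$ is the ground state of $B$, but here it may be any unit
vector. We write $\norm{\cdot}$ for the Euclidean norm of a vector and the
spectral norm of a matrix. Appendix~\ref{apx:assumptions} recalls the sense in
which differential equations are understood.

\paragraph{Exchange of Hamiltonians.}
Let $G(s)$ and $\tilde G(s)$ be bounded measurable Hermitian matrix functions.
Let $U$ be the unitary propagator of $G$, i.e., $\dot U = -\di GU$ and
$U(0)=\Iden$, and let $\ket{y}$ be a solution of
$\ket{\dot y} = -\di\tilde G\ket{y}$. If we follow $\ket{y}$ until time $s$ and
apply $G$ from then on, the final state is
\begin{equation}\label{eq:gamma}
  \ket{\gamma(s)} = U(T)U(s)^\dagger\ket{y(s)}.
\end{equation}
Since $\dot U^\dagger = \di U^\dagger G$, the product rule gives
\begin{equation}\label{eq:key}
  \ket{\dot\gamma(s)}
  = -\di\, U(T)U(s)^\dagger \bigl(\tilde G(s)-G(s)\bigr)\ket{y(s)}.
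\end{equation}
This holds at every $s$ at which the equations for $U$ and $\ket{y}$ hold, and
likewise for derivatives from the right.

\section{Robustness of quantum annealing protocols}\label{sec:robust}

\paragraph{Coherent control error.}
An error signal is a bounded measurable function $\epsilon:[0,T]\to\R$. For a
fixed protocol $u$, the perturbed state solves
\begin{equation}
  \ket{\dot x_\epsilon(\tau)}
  = -\di\,(1+\epsilon(\tau))H(u(\tau))\ket{x_\epsilon(\tau)}, \qquad
  \ket{x_\epsilon(0)} = \ket{x^0}.
\end{equation}

\paragraph{Lipschitz and fidelity bounds~\cite{funcke}.}
\emph{Let $L=\int_0^T\norm{H(u(\tau))}\,\dd\tau$. Any two error signals satisfy
\begin{equation}\label{eq:lipschitz}
  \norm{\ket{x_{\epsilon'}(T)}-\ket{x_\epsilon(T)}}
  \le L \sup_{\tau\in[0,T]}\abs{\epsilon'(\tau)-\epsilon(\tau)}.
\end{equation}
If $\abs{\epsilon(\tau)}\le\hat\epsilon$ for all $\tau$, then}
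\begin{equation}\label{eq:fidelity}
  \abs{\braket{x_\epsilon(T)|x_0(T)}} \ge 1-\frac{L^2\hat\epsilon^2}{2}.
\end{equation}

\begin{proof}
For a unit vector $\ket{y(0)}$, integrating~\eqref{eq:key} gives
\begin{equation}\label{eq:length}
  \norm{\ket{y(T)}-U(T)\ket{y(0)}} = \norm{\ket{\gamma(T)}-\ket{\gamma(0)}}
  \le \int_0^T \|\tilde G(s)-G(s)\|\,\dd s.
\end{equation}
The choice $G=(1+\epsilon)H(u)$, $\tilde G=(1+\epsilon')H(u)$ and
$\ket{y}=\ket{x_{\epsilon'}}$ yields~\eqref{eq:lipschitz}.
Then~\eqref{eq:fidelity} follows by taking $\epsilon'=0$, because unit vectors
satisfy
$\abs{\braket{a|b}}\ge\Re\braket{a|b}=1-\frac12\norm{\ket{a}-\ket{b}}^2$.
\end{proof}

Since a small $L$ guarantees a high fidelity, it is used in~\cite{funcke} as a
penalty.

\paragraph{Robust optimal quantum annealing.}
Given a weight $\zeta\ge0$, minimize
\begin{equation}\label{eq:cost}
  \mathcal J(u) = \braket{x(T)|C|x(T)} + \zeta\int_0^T q(u(\tau))\,\dd\tau
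\end{equation}
over all protocols, where $\ket{x}$ solves~\eqref{eq:schroedinger} and
$q(u)=\norm{H(u)}$.

\begin{remark}
Below, $q:\R\to\R$ may be any convex function. This includes the Frobenius norm
of $H(u)$ and the measure in Appendix~\ref{apx:phase}. Since the Frobenius norm
dominates the spectral norm, it may also be used in $L$.
\end{remark}

\section{Structure of the optimal solution}\label{sec:optimal}

Let $u^\ast$ be a minimizer of~\eqref{eq:cost}, with state $\ket{x^\ast}$ and
propagator $U$. We define the co-state and the switching function by
\begin{equation}\label{eq:costate}
  \ket{\lambda^\ast(\tau)} = -U(\tau)U(T)^\dagger C\ket{x^\ast(T)}, \qquad
  \mu(\tau) = 2\Im\braket{\lambda^\ast(\tau)|F|x^\ast(\tau)}.
\end{equation}
These are the same objects as in~\cite{funcke}: the co-state solves the
Schr\"odinger equation with terminal value $-C\ket{x^\ast(T)}$, and the control
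Hamiltonian equals $\mu u-\zeta q(u)$ up to a term that does not depend on $u$.

We call $\tau\in[0,T)$ \emph{regular} if, at $\tau$, the right derivatives of
$U(s)$ and $\int_0^s q(u^\ast(t))\,\dd t$ exist and equal
$-\di H(u^\ast(\tau))U(\tau)$ and $q(u^\ast(\tau))$, respectively. Almost every
time is regular, and so is every time at which $u^\ast$ is continuous from the
right, see Appendix~\ref{apx:assumptions}.

\paragraph{Maximum condition.}
\emph{At every regular time $\tau$,}
\begin{equation}\label{eq:max}
  \mu(\tau)\,w-\zeta q(w) \le \mu(\tau)\,u^\ast(\tau)-\zeta q(u^\ast(\tau))
  \qquad\text{for all } w\in[0,1].
\end{equation}

\begin{proof}
For $s\in[\tau,T]$, let $u_s$ equal $w$ on $[\tau,s)$ and $u^\ast$ elsewhere. Its
final state is~\eqref{eq:gamma} with $G=H(u^\ast)$, $\tilde G=H(w)$ and
$\ket{y(s)}=\de^{-\di(s-\tau)H(w)}\ket{x^\ast(\tau)}$. Here,
$\tilde G-G=(w-u^\ast)F$. As $\mathcal J(u_s)$ is minimal at $s=\tau$, its right
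derivative there is nonnegative. By~\eqref{eq:key} and~\eqref{eq:costate}, this
reads
\begin{align*}
  0 &\le 2\Re\braket{x^\ast(T)|C|\dot\gamma(\tau)}
        + \zeta\bigl(q(w)-q(u^\ast(\tau))\bigr)\\
    &= -\bigl(w-u^\ast(\tau)\bigr)\mu(\tau)
        + \zeta\bigl(q(w)-q(u^\ast(\tau))\bigr). \qedhere
\end{align*}
\end{proof}

What remains is calculus in one variable. Let $q'_-$ and $q'_+$ be the one-sided
derivatives of $q$. By convexity, $q'_-(a)\le q'_+(a)\le q'_-(b)$ for $a<b$, and
the subdifferential is $\partial q=[q'_-,q'_+]$. The two constants
of~\cite{funcke} are therefore
\begin{equation}
  \Mlb = \max\partial q(0) = q'_+(0), \qquad
  \Mub = \min\partial q(1) = q'_-(1).
\end{equation}
We omit the argument $\tau$. Letting $w$ tend to $u^\ast$ from either side
in~\eqref{eq:max} gives
\begin{equation}\label{eq:sides}
\begin{aligned}
  u^\ast<1 \quad&\Longrightarrow\quad \mu\le\zeta q'_+(u^\ast)\le\zeta\Mub,\\
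  u^\ast>0 \quad&\Longrightarrow\quad \mu\ge\zeta q'_-(u^\ast)\ge\zeta\Mlb.
\end{aligned}
\end{equation}
Thus, $u^\ast=0$ implies $\mu\le\zeta\Mlb$, and $u^\ast=1$ implies
$\mu\ge\zeta\Mub$, while $0<u^\ast<1$ implies $\mu\in\zeta\,\partial q(u^\ast)$.
If $\mu\in[\zeta\Mlb,\zeta\Mub]$, the last inclusion holds for $u^\ast=0$ and
$u^\ast=1$ as well, since then $\mu=\zeta q'_+(0)$ or $\mu=\zeta q'_-(1)$,
respectively. We have proved the following rule.

\paragraph{Bang and singular inputs~\cite{funcke}.}
\emph{Let $q$ be convex, let $\zeta\ge0$, and let $u^\ast$
minimize~\eqref{eq:cost}. At every regular time:
\begin{enumerate}
  \item If $\mu<\zeta\Mlb$, then $u^\ast=0$. If $\mu>\zeta\Mub$, then $u^\ast=1$.
  \item If $\zeta\Mlb\le\mu\le\zeta\Mub$, then $\mu\in\zeta\,\partial q(u^\ast)$.
  For $\zeta>0$ and $q$ strictly convex on $[0,1]$, this determines the input
  uniquely as $u^\ast=(\partial q)^{-1}(\mu/\zeta)$.
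  \item If $\zeta\Mlb<\mu<\zeta\Mub$, then the input is singular, i.e.,
  $0<u^\ast<1$.
\end{enumerate}}

The singular region is thus an interval of length $\zeta(\Mub-\Mlb)$, which
reduces to the point $\mu=0$ for $\zeta=0$. The same proof applies with any
nondegenerate compact interval in place of $[0,1]$.

\begin{remark}
In~\cite{funcke}, the input is called singular on the whole closed interval. At
the endpoints, this has to be read in the sense of item~2. Indeed, if $\zeta>0$
and $q$ is strictly convex, then $\mu=\zeta\Mlb$ forces $u^\ast=0$
by~\eqref{eq:sides}.
\end{remark}

\paragraph{Pure annealing solution~\cite{funcke}.}
\emph{In the same setting, let $K=2\norm{F}\norm{C}$ be positive, and suppose that
\begin{equation}\label{eq:pure}
  \zeta\Mlb\le-K \qquad\text{and}\qquad \zeta\Mub\ge K,
\end{equation}
i.e., $\Mlb<0<\Mub$ and $\zeta\ge K/\min\{\abs{\Mlb},\abs{\Mub}\}$. Then
$0<u^\ast(\tau)<1$ for almost every $\tau$. If both inequalities
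in~\eqref{eq:pure} are strict, this holds at every regular time.}

\begin{proof}
By~\eqref{eq:costate}, we have $\abs{\mu}\le K$, so item~3 settles the strict
case. For the case of equality, Appendix~\ref{apx:equality} shows that
$\abs{\mu}<K$ almost everywhere, and item~3 applies again.
\end{proof}

The assumption $K>0$ only excludes $C=0$ and $B=C$. Some such assumption is
needed, because every protocol is optimal when $C=0$ and $\zeta=0$. If $\Mlb$ and
$\Mub$ have the same sign and $\zeta$ is at least the above threshold, then
item~1 and Appendix~\ref{apx:equality} show instead that $u^\ast$ is a single
bang: almost everywhere, it equals $0$ for the positive sign and $1$ for the
negative sign.

\begin{remark}
Under strict inequalities, the absence of bang sections can be seen without any
co-state, by the exact penalty argument familiar from~\cite{clarke}. If
$\zeta\Mlb<-K$, choose $w\in(0,1)$ with $\zeta(q(w)-q(0))<-Kw$. Replace $u^\ast$
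by $w$ on the set where it vanishes, and let $m$ be the measure of this set.
By~\eqref{eq:length}, the final state moves by at most $\norm{F}wm$, so the
terminal cost rises by at most $Kwm$. If $m>0$, the penalty falls by more than
this, which contradicts optimality. The value $1$ is excluded in the same way.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

In this paper, we obtained the robustness bound and the optimal solution
of~\cite{funcke} from the single derivative~\eqref{eq:key}. Its integral bounds
the effect of coherent control errors, and its value at the start of a constant
pulse gives the maximum condition. The switching rule then follows from the
one-sided derivatives of a convex function. The argument relies on unitary
dynamics and on a free final state. Open systems and terminal constraints were
not considered.

\appendix

\section{Regularity assumptions}\label{apx:assumptions}

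Inputs and errors are bounded and measurable. This includes the bounded signals
with at most countably many discontinuities that are considered
in~\cite{funcke}. A linear differential equation with bounded measurable
coefficients has, for each initial value, exactly one absolutely continuous
solution, which satisfies the equation almost
everywhere~\cite[Appendix~C]{sontag}. For Hermitian $G$, the derivative of
$U^\dagger U$ vanishes, so $U$ is unitary. The curve~\eqref{eq:gamma} is a product
of absolutely continuous functions and hence is the integral of its derivative.

The functions $U(s)$ and $\int_0^s q(u^\ast(t))\,\dd t$ are indefinite integrals
of $-\di H(u^\ast)U$ and $q(u^\ast)$. By Lebesgue's differentiation theorem,
almost every time is therefore regular. By the fundamental theorem of calculus,
so is every $\tau<T$ at which $u^\ast$ is continuous from the right. A statement
for all times cannot be expected, since changing $u^\ast$ on a null set affects
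neither the state nor the cost.

\section{Proof that $\abs{\mu}<K$ almost everywhere}\label{apx:equality}

This appendix is needed only when $\zeta$ equals the threshold. Optimality is not
used, so we drop the asterisks.

Let $K>0$, and suppose that $\mu=\sigma K$ on a set $E$ of positive measure, where
$\sigma\in\{-1,1\}$. Put $\ket{z}=\di\sigma\ket{\lambda}/\norm{C}$. Then
$\norm{\ket{z}}\le1$, and $\Re\braket{z|F|x}=\norm{F}$ on $E$. Equality in the
Cauchy--Schwarz inequality gives $F\ket{x}=\norm{F}\ket{z}$ and
$F\ket{z}=\norm{F}\ket{x}$ on $E$. Hence $\ket{p}=\ket{x}+\ket{z}$ is a solution
of the Schr\"odinger equation with
\begin{equation}
  F\ket{p(\tau)}=\norm{F}\ket{p(\tau)} \qquad\text{for all }\tau\in E.
\end{equation}
By Lebesgue's density theorem, we can remove a null set from $E$ so that every
remaining point is an accumulation point of $E$ at which the Schr\"odinger
equation holds.

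Let $V$ be the span of the vectors $\ket{p(\tau)}$ with $\tau\in E$. On $V$, the
matrix $F$ acts as the scalar $\norm{F}$. For $\tau\in E$, the derivative
$\ket{\dot p(\tau)}$ is a limit of difference quotients in $V$, so
\begin{equation}
  C\ket{p(\tau)}=\di\ket{\dot p(\tau)}-u(\tau)\norm{F}\ket{p(\tau)}\in V.
\end{equation}
Thus $V$ is invariant under $C$ and $F$, and the orthogonal projection onto $V$
commutes with every $H(u)$. A solution that lies in $V$ at one time therefore lies
in $V$ at all times. In particular,
\begin{equation}
  \ket{p(T)}=\bigl(\Iden-\di\sigma C/\norm{C}\bigr)\ket{x(T)}\in V.
\end{equation}
The matrix in parentheses is invertible and leaves $V$ invariant, so
$\ket{x(T)}\in V$. Consequently, $F\ket{x}=\norm{F}\ket{x}$ at all times, and
\begin{equation}
  \mu=2\norm{F}\Im\braket{\lambda|x}=-2\norm{F}\Im\braket{x(T)|C|x(T)}=0.
\end{equation}
This contradicts $\mu=\sigma K$ on $E$. \qed

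\section{Removing the global phase}\label{apx:phase}

As noted in~\cite{funcke}, the fidelity bound improves when the Hamiltonian is
shifted. Let $-\varphi(\tau)$ be the midpoint between the extreme eigenvalues of
$H(u(\tau))$. Adding $\varphi(\tau)\Iden$ to the Hamiltonian multiplies
$\ket{x_\epsilon(T)}$ by the phase
$\exp\bigl(-\di\int_0^T(1+\epsilon)\varphi\,\dd\tau\bigr)$. Applying the proof in
Section~\ref{sec:robust} to the shifted Hamiltonian shows
that~\eqref{eq:fidelity} holds with
\begin{equation}
  L=\int_0^T\tilde q(u(\tau))\,\dd\tau, \qquad
  \tilde q(u)=\min_{c\in\R}\norm{H(u)+c\Iden},
\end{equation}
and that~\eqref{eq:lipschitz} holds with this $L$ after one of the two states is
multiplied by a phase. The function $\tilde q$ is half the difference between the
largest and the smallest eigenvalue of $H(u)$. It is therefore convex, and
Section~\ref{sec:optimal} applies to it.

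\end{document}
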